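# How Many Directions Does DRSOM Need? Sharp Bounds for a Truncated Corrector Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dimension-Reduced Second-Order Method (DRSOM) of Zhang, Ge, He, Jiang, Jiang and Ye takes trust-region steps in the span of the gradient and the momentum. Its $O(\epsilon^{-3/2})$ iteration bound needs either an assumption on the projected Hessian or a corrector that enlarges the subspace. We study the fixed-radius method with at most $J$ corrector steps per iteration, for functions with Lipschitz gradient and Hessian and for small $\epsilon$. The smallest gradient norm it can guarantee has exact order
$$\max\{\epsilon,\ \min\{\epsilon^{3/4},(J+1)^{-3/2}\}\}.$$
Thus the two-direction method guarantees only $\epsilon^{3/4}$, and a cap of order $\epsilon^{-2/3}$ is necessary and sufficient for accuracy $O(\epsilon)$. Below this threshold the method can run forever in $\mathbb R^{J+3}$, or take $\Omega(\epsilon^{-2})$ iterations with every reduction ratio equal to one. If the initial momentum is also chosen adversarially, no stopping rule that returns an iterate or a trial point can bring the threshold below order $\epsilon^{-1/3}$.

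## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is bounded below, may be nonconvex, and has Lipschitz gradient and Hessian. The goal is a point with $\|\nabla f(x)\|=O(\epsilon)$. Gradient descent finds one in $O(\epsilon^{-2})$ iterations. Cubic regularization [2] needs only $O(\epsilon^{-3/2})$, and so does Ye's trust-region method with a fixed radius of order $\sqrt\epsilon$ (see [1]). Both solve $n$-dimensional subproblems.

DRSOM [1] replaces these subproblems by two-dimensional ones. It retains the $O(\epsilon^{-3/2})$ bound if the projected Hessian $\tilde H_k$ satisfies
$$\|(H_k-\tilde H_k)d_{k+1}\|\le C\|d_{k+1}\|^2 \tag{1}$$
along the step $d_{k+1}$. To enforce (1), Zhang et al. add directions one at a time, and show that at most $n-1$ are needed. This leaves two questions. What survives of the guarantee without (1)? And how many added directions restore it, independently of $n$? We answer both up to constants.

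### 1.1 Related Work

For Lipschitz Hessians, $\Omega(\epsilon^{-3/2})$ second-order queries are necessary [3]. Zhou [4] proved the sharp bound $\Omega(\epsilon^{-7/4})$ for deterministic first-order methods, and [5] extends it to randomized ones. Even when read as bounds on Hessian-vector products (HVPs), these results force only about $\epsilon^{-1/4}$ products per iteration of an $O(\epsilon^{-3/2})$ method. Regularized Newton-CG attains this up to logarithms [6]. Our thresholds are polynomially larger and are specific to DRSOM.

Krylov solutions of trust-region subproblems are analyzed in [7], and a test like (1) appears in the inexact method of Curtis and Wang [8]. For ordinary conjugate gradients (CG), the best residual after $j$ steps is within a factor $\sqrt{j+1}$ of the minimal residual [9, Theorem 5.13]. With the classical $j^{-2}$ rate of the latter, this gives a $j^{-3/2}$ rate. Our Lemma 3 recovers that exponent for the corrector, whose subspaces need not be Krylov spaces.

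The closest lower bounds are those of Cartis, Gould and Toint [10, 11], who show that Newton's method and standard trust-region methods can need about $\epsilon^{-2}$ iterations. Their examples concern full-space steps, which satisfy (1) trivially, so they do not address dimension reduction. We borrow two ideas from them: prescribing the iterates before interpolating a function, and taking long steps in an almost flat coordinate. Rotating orbits of CG with a nonstandard first direction go back to Crowder and Wolfe [12] and Powell [13]. The back-and-forth behavior of restarted CG was studied by Forsythe [14]. Hard instances built from path Laplacians are classical [15].

### 1.2 Our Contribution

We cap the number of corrector steps per iteration at $J$. The cases $J=0$ and $J=\infty$ are the two fixed-radius methods of [1]. All results are for small $\epsilon$.

- First, we determine the worst-case accuracy for every $J$ (Theorems 1 and 2, Corollary 1). It stays at order $\epsilon^{3/4}$ until $J\asymp\epsilon^{-1/2}$, then decreases as $J^{-3/2}$, and reaches $\epsilon$ at $J\asymp\epsilon^{-2/3}$. The hard instances start with zero momentum. After the first iteration, each step minimizes the model over a subspace of codimension one.
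- Second, a ratio test does not restore the rate. Below the threshold there are runs with all ratios equal to one whose length matches the Cauchy-decrease bound, including its leading constant. Truncation can raise the total work to $\Omega(\epsilon^{-8/3})$ HVPs (Corollary 2).
- Third, with an adversarial initial momentum, the obstruction persists under any stopping rule that returns an iterate or a trial point (Theorem 3). A cap of order $\epsilon^{-1/3}$ remains necessary. For $J=O(\epsilon^{-1/4})$, the best such rule has accuracy of exact order $\epsilon^{3/4}(J+1)^{-1/2}$.

Section 2 specifies the method, Section 3 proves the upper bounds, and Section 4 constructs the hard instances.

## 2 The Truncated DRSOM

### 2.1 Notations and Assumptions

Norms are Euclidean or spectral. We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $d_k=x_k-x_{k-1}$. Unless stated otherwise, $d_0=0$.

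**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, its Hessian is $M$-Lipschitz, and $f(x_0)-\inf f\le F$.

The positive numbers $L,M,F$ and the constant $C>0$ in (1) are fixed. As in [1], put
$$\sigma=\sqrt\epsilon,\qquad \Delta=2\sigma/M .$$
Throughout, $\epsilon\le\epsilon_0(L,M,C,F)$. The notation $o(\cdot)$ refers to $\epsilon\to0$, uniformly in all other parameters, including $J$.

### 2.2 Overview of the Algorithm

Iteration $k$ uses the model $m_k(p)=g_k^Tp+\frac12p^TH_kp$ and begins with $\mathcal L^0=\operatorname{span}\{g_k,d_k\}$. At *level* $j$ it computes a global minimizer $p^j$ of $m_k$ over $\{p\in\mathcal L^j:\|p\|\le\Delta\}$, with multiplier $\lambda^j\ge0$. The optimality conditions are
$$r^j:=g_k+(H_k+\lambda^jI)p^j\perp\mathcal L^j,\qquad H_k+\lambda^jI\succeq0\ \text{on }\mathcal L^j,\qquad \lambda^j(\Delta-\|p^j\|)=0. \tag{2}$$
The residual $r^j$ is the component of $H_kp^j$ orthogonal to $\mathcal L^j$. Hence $\|r^j\|$ is the left side of (1), and $\|r^j\|\le L\|p^j\|$.

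The first applicable rule below is then executed.

- **(a)** If $\lambda^j>\sigma$, set $x_{k+1}=x_k+p^j$.
- **(b)** If $\|r^j\|\le C\|p^j\|^2$, set $x_{k+1}=x_k+p^j$ and stop the algorithm.
- **(c)** If $j=J$, set $x_{k+1}=x_k+p^j$.
- **(d)** Otherwise take a *corrector step*: go to level $j+1$ with
$$\mathcal L^{j+1}=\mathcal L^j+\operatorname{span}\{H_kp^j\}=\mathcal L^j\oplus\operatorname{span}\{r^j\}.$$

Rules (a), (b) and (d) come from [1, Section 3.4]. We read its corrector subproblem with the trust-region constraint, whose multiplier it tests. Rule (c) is the truncation. Each corrector step costs one HVP.

We call $x_k+p^j$ a *trial point*. The predicted decrease and the reduction ratio are
$$D_k=-m_k(d_{k+1}),\qquad \rho_k=\frac{f(x_k)-f(x_{k+1})}{D_k}.$$

### 2.3 Preliminaries

The following facts are standard. Parts (ii) and (iii) are the basis of the analysis in [1].

**Lemma 1.**

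(i) $D_k\ge-m_k(p^0)\ge\frac12\|g_k\|\min\{\|g_k\|/L,\Delta\}$.

(ii) If $D_k\ge M\Delta^3/4$, then $f(x_k)-f(x_{k+1})\ge D_k/3$. This applies whenever rule (a) is used.

(iii) If the accepted level has $\lambda^j\le\sigma$, then $\|g_{k+1}\|\le\|r^j\|+M\Delta^2$. In particular, rule (b) gives $\|g_{k+1}\|\le(M+C)\Delta^2$.

*Proof.* For (i), minimize along $-g_k$. Taylor's theorem gives $f(x_k)-f(x_{k+1})\ge D_k-M\Delta^3/6$. Under rule (a), (2) gives
$$D_k=\tfrac12(p^j)^T(H_k+\lambda^jI)p^j+\tfrac12\lambda^j\Delta^2\ge M\Delta^3/4 .$$
This proves (ii). Finally, $\|g_{k+1}\|\le\|r^j\|+\sigma\Delta+M\Delta^2/2$, which is (iii). ∎

## 3 Convergence Results

The results of this section hold for any initial momentum.

### 3.1 The Length of a Corrector Call

We fix an iteration with $g_k\neq0$ and omit the index $k$.

**Lemma 2 (Model reduction).** A corrector step from level $j$ satisfies $m(p^{j+1})\le m(p^j)-\|r^j\|^2/(8L)$.

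*Proof.* Write $p,r,\lambda$ for the data at level $j$, so that $\lambda\le\sigma\le L$. Choose an acute angle $\varphi$ with $\sin\varphi=\|r\|/(4L\|p\|)$, and set
$$p'=p\cos\varphi-\|p\|\frac{r}{\|r\|}\sin\varphi .$$
Then $p'\in\mathcal L^{j+1}$, $\|p'\|=\|p\|$ and $\|p'-p\|^2\le2\|p\|^2\sin^2\varphi$. Therefore
$$\begin{aligned}m(p')-m(p)&=r^T(p'-p)+\tfrac12(p'-p)^T(H+\lambda I)(p'-p)\\&\le-\|r\|\|p\|\sin\varphi+2L\|p\|^2\sin^2\varphi=-\frac{\|r\|^2}{8L}.\qquad∎\end{aligned}$$

**Lemma 3 (Dimension-free termination).** An iteration with predicted decrease $D$ takes at most
$$18\Big(\frac{L^2}{C\|g\|}\Big)^{2/3}+\frac{8LD}{C^2\Delta^4}$$
corrector steps.

*Proof.* Every level followed by a corrector step has $\|r^j\|>C\|p^j\|^2$. If $\lambda^j>0$, then $\|p^j\|=\Delta$. By Lemma 2 there are at most $8LD/(C^2\Delta^4)$ such levels.

Now consider the levels with $\lambda^j=0$. For these, (2) gives $\|p^j\|\ge\|g\|/L$, and failure of the test gives $\|p^j\|<L/C$. Fix $t>0$, and suppose $N\ge1$ of them have $t\le\|p^j\|<2t$. List their data in order as $(p_i,r_i)$, $1\le i\le N$, and let $E_i=m(p_i)-m(p_N)$.

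The point $p_{i+1}$ is an unconstrained minimizer over a subspace containing $p_i-r_i/L$. Thus
$$E_i-E_{i+1}\ge\frac{\|r_i\|^2}{2L}\ge\frac{C^2t^4}{2L}. \tag{3}$$
The residuals are mutually orthogonal, and
$$E_i=\tfrac12(r_i+r_N)^T(p_i-p_N)=-\tfrac12r_i^Tp_N .$$

Put $q=\lfloor(N-1)/2\rfloor$ and suppose $q\ge1$. Bessel's inequality, (3) and the Cauchy–Schwarz inequality give
$$4t^2\ge\|p_N\|^2\ge\sum_{i=1}^q\frac{4E_i^2}{\|r_i\|^2}\ge\frac2L\sum_{i=1}^q\frac{E_i^2}{E_i-E_{i+1}}\ge\frac{2q^2}{L}\Big(\sum_{i=1}^q\frac{E_i-E_{i+1}}{E_i^2}\Big)^{-1}.$$
The last sum is at most $\sum_{i\le q}(1/E_{i+1}-1/E_i)\le1/E_{q+1}$. By (3), $E_{q+1}\ge qC^2t^4/(2L)$. It follows that $q\le(2L/(Ct))^{2/3}$, which also holds when $q=0$.

Since $t<L/C$, we obtain $N\le2q+2\le4(2L/(Ct))^{2/3}$. Summing over $t=2^i\|g\|/L$ for $i\ge0$ gives the first term. ∎

### 3.2 Global Convergence Rate

Define
$$\Gamma_J=\min\Big\{\sqrt{LM\Delta^3},\ \frac{L^2}{C(J+1)^{3/2}}\Big\},\qquad c_1=\big(36+4(M/C)^{4/3}\big)^{3/2}.$$

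**Theorem 1.** Under Assumption 1, for every $0\le J\le\infty$, some iterate with $k\le1+12F/(M\Delta^3)=O(\epsilon^{-3/2})$ satisfies
$$\|g_k\|\le\max\{(M+C)\Delta^2,\ c_1\Gamma_J\}.$$

*Proof.* By Lemma 1, it suffices to prove $D_k\ge M\Delta^3/4$ whenever $\|g_k\|$ exceeds the stated bound and the iteration ends by rule (c). If $\|g_k\|\ge\sqrt{LM\Delta^3}$, this follows from Lemma 1(i). Otherwise
$$\frac{c_1L^2}{C(J+1)^{3/2}}<\|g_k\|<\sqrt{LM\Delta^3}.$$
For small $\epsilon$ this forces $J\ge1$. It also gives $L/\Delta<(MC^2)^{1/3}c_1^{-2/3}(J+1)$. If $D_k<M\Delta^3/4$, Lemma 3 would yield the contradiction
$$J\le18\Big(\frac{L^2}{C\|g_k\|}\Big)^{2/3}+\frac{2LM}{C^2\Delta}<\frac{18+2(M/C)^{4/3}}{c_1^{2/3}}(J+1)=\frac{J+1}2.\qquad∎$$

We also record what an absolute residual test achieves.

**Proposition 1.** Let Assumption 1 hold, let $G\ge2M\Delta^2$, and replace the test in rule (b) by $\|r^j\|\le G/2$. If $G^2\ge8LM\Delta^3/(J+1)$, then some iterate with $k\le1+12F/(M\Delta^3)$ has $\|g_k\|\le G$.

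*Proof.* If the new test stops the run, Lemma 1(iii) gives $\|g_{k+1}\|\le G$. If $\|g_k\|>G$ and the iteration ends by rule (c), Lemmas 1(i) and 2 give
$$D_k\ge\min\Big\{\frac{(J+1)G^2}{32L},\ M\Delta^3\Big\}. \tag{4}$$
Under the hypothesis this is at least $M\Delta^3/4$, so Lemma 1(ii) applies. ∎

## 4 Lower Bounds

Both hard instances perturb a convex quadratic with a flat direction. The iterates wind around that direction on a helix. Steps of length about $\Delta$ leave enough room to prescribe the derivatives at each iterate.

### 4.1 An Interpolation Lemma

**Lemma 4.** There is an absolute constant $\theta>0$ with the following property. Let $0\preceq B\preceq(L-M\Delta)I$, let $t$ be a unit vector with $Bt=0$, and let $0\le\gamma\le\theta M\Delta^2$. Consider data $(x_k,f_k,g_k,H_k)$, $k\ge0$, with $H_k$ symmetric and the points $x_k$ pairwise at least $\Delta/4$ apart. Suppose that
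$$|f_k-\tfrac12x_k^TBx_k+\gamma t^Tx_k|\le\theta M\Delta^3,\quad \|g_k-Bx_k\|\le\theta M\Delta^2,\quad \|H_k-B\|\le\theta M\Delta. \tag{5}$$
Then for each $T\ge0$ there is a $C^\infty$ function $f\ge-\gamma(T+1)-M\Delta^3$, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, whose value, gradient and Hessian match the data whenever $t^Tx_k\le T$. If $\gamma=0$, they can be matched for all $k$.

*Proof.* Take a smooth $h\le T+1$ with $h(s)=s$ for $s\le T$ and with $h'',h'''$ bounded by absolute constants. Put $\bar f(x)=\frac12x^TBx-\gamma h(t^Tx)$. Since $Bt=0$ and $\gamma=o(1)$, we have $\|\nabla^2\bar f\|\le L-M\Delta$ and $\|\nabla^3\bar f\|\le M/2$.

At each point to be matched, let $q_k$ be the quadratic whose value, gradient and Hessian at $x_k$ are the data minus those of $\bar f$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[1/100,\infty)$. Set
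$$f(x)=\bar f(x)+\sum_k\chi\big(\|x-x_k\|^2/\Delta^2\big)\,q_k(x).$$
The summands have disjoint supports. By (5) and the product rule, $\|\nabla^i(f-\bar f)\|\le c_0\theta M\Delta^{3-i}$ for $0\le i\le3$, with $c_0$ absolute. Choose $\theta=1/(2c_0)$. ∎

### 4.2 A Matching Instance

**Theorem 2.** There is an absolute constant $c_2>0$ with the following property. Let $0\le J<\infty$ and $(M+C)\Delta^2<G\le c_2\Gamma_J$. Each behavior below occurs, with $d_0=0$, for some $C^\infty$ function on $\mathbb R^{J+3}$ satisfying Assumption 1.

(i) The algorithm never stops, and $\|g_k\|\ge G$ for all $k$.

(ii) For $N=(2-o(1))LF/G^2$ iterations the algorithm does not stop, $\|g_k\|\ge G$, and $\rho_k=1$.

In these iterations all subproblem solutions are unique, and every iteration with $k\ge1$ takes $J$ corrector steps.

*Proof.* The corrector will walk along a chain whose last node is weakly coupled to an almost flat direction in $\mathcal L^0$. Reaching that node triggers a long step, which recreates the gradient.

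*Step 1: the chain.* Set
$$\mu=L-M\Delta,\quad a=L/8,\quad \delta=G/\mu,\quad \beta=6C\delta,\quad \eta=\beta\delta,\quad \ell=\Delta/2 .$$
Both $\delta$ and $\beta$ are $O(\Delta^{3/2})=o(\Delta)$. We have $\mu\ge L/2$, so $c_2\le1/96$ ensures $\beta(J+1)^{3/2}\le a$.

On $Y=\mathbb R^J$, with standard basis $b_i$, define a symmetric matrix $A$ by
$$y^TAy=a\sum_{i=1}^J(y_i-y_{i+1})^2,\qquad y_{J+1}=0 .$$
For $0\le j\le J$, put
$$y_i^j=\frac\eta a(j+1-i)_+\quad(i\ge1),\qquad y_0^j=\delta+\frac\beta\mu y_1^j .$$
Then $\|(y_1^j,\dots,y_J^j)\|\le\eta J^{3/2}/a\le\delta$ and $\delta\le y_0^j\le2\delta$. Write $R=y_0^J$ and $\xi=(y_1^J,\dots,y_J^J)$, so that $A\xi=\eta b_1$. When $J=0$, all terms involving $Y$ are omitted.

*Step 2: the helix.* Split $\mathbb R^{J+3}=\mathbb Rt\oplus E\oplus Y$ orthogonally, where $t$ is a unit vector and $\dim E=2$. Let $e_k\in E$ be unit vectors turning by a right angle at each step, so $e_{k+1}=-e_{k-1}$. Define acute angles $\varphi$ and $\vartheta$ (with $\vartheta=0$ if $J=0$) by
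$$W=\sqrt{\ell^2+R^2},\qquad \sin\varphi=R/W,\qquad \sin\vartheta=\|\xi\|/(2W).$$
For $k\ge1$, let $\xi_k=(-1)^k\xi$ and
$$x_k=k\ell t+Re_k+\frac{\xi_k}{4\cos\vartheta},\qquad u_k=t\cos\varphi+e_{k+1}\sin\varphi,\qquad n_k=e_{k+1}\cos\varphi-t\sin\varphi .$$
Let $U_k$ rotate $u_k$ toward $\xi_k$ by the angle $\vartheta$ and fix the orthogonal complement of their span. Put $z_k=U_ku_k$ and $\zeta_*=W\cos2\vartheta/\cos\vartheta$. Direct substitution gives
$$x_k-x_{k-1}=Re_k+\frac{W}{\cos\vartheta}z_k\quad(k\ge2),\qquad x_{k+1}-x_k=-Re_k-U_k\xi_k+\zeta_*z_k\quad(k\ge1). \tag{6}$$

*Step 3: the subproblems.* Fix $k\ge1$. Let $v_0=-e_k$ and $v_i=-(-1)^kU_kb_i$ for $1\le i\le J$. Together with $z_k$ and $n_k$, these form an orthonormal basis. Prescribe $g_k=-Gv_0$, and for $p=\sum_{i=0}^Jy_iv_i+\zeta z_k+\nu n_k$ prescribe
$$\begin{aligned}p^TH_kp={}&\mu\Big(y_0-\frac\beta\mu y_1\Big)^2+a\sum_{i=1}^J(y_i-y_{i+1})^2+\tau(\zeta-\omega y_J)^2\\&+\mu(\nu\cos\varphi+\zeta\sin\varphi)^2-\mu\zeta^2\sin^2\varphi .\end{aligned}\tag{7}$$
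Here $\omega=\zeta_*/y_J^J$ and $\tau=\beta/(1+\omega^2)$. On the hyperplane $\nu=0$ the last two terms cancel, and the form is positive definite.

By (6), $\mathcal L^0=\operatorname{span}\{z_k,v_0\}$ for $k\ge2$. Step 5 arranges the same for $k=1$. Suppose $j<J$ and $\mathcal L^j=\operatorname{span}\{z_k,v_0,\dots,v_j\}$. Differentiating (7) shows that the unconstrained minimizer on $\mathcal L^j$ and its residual are
$$p^j=\sum_{i=0}^jy_i^jv_i,\qquad r^j=-\eta v_{j+1}.$$
Since $\|p^j\|^2\le5\delta^2$, this point is interior and $\lambda^j=0$. Since $\eta=6C\delta^2$, the test in rule (b) fails. The corrector therefore adds $v_{j+1}$.

At level $J$, minimizing over $\zeta$ makes the $\tau$-term vanish. The minimizer is
$$p^J=\sum_{i=0}^Jy_i^Jv_i+\zeta_*z_k=x_{k+1}-x_k,$$
by (6). Its length is $(1+o(1))\Delta/2$, so it is also interior. The predicted decrease is
$$D=GR/2=(1+o(1))\,G^2/(2L). \tag{8}$$

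*Step 4: comparison with a quadratic.* Let $B=0\oplus\mu I_E\oplus A$, so that $0\preceq B\preceq\mu I$. From (7),
$$\|U_k^TH_kU_k-B\|\le3\beta+\mu\sin^2\varphi .$$
For $J\ge1$, the matrix $U_k-I$ is supported on $\operatorname{span}\{u_k,\xi\}$ and has norm at most $\vartheta\le\|\xi\|/W$. Hence
$$\|U_kBU_k^T-B\|\le3\vartheta\Big(\|Bu_k\|+\frac{\|B\xi\|}{\|\xi\|}\Big)\le\frac{3\mu R\delta}{W^2}+\frac{3\eta}{W}.$$
As $G^2\le c_2^2LM\Delta^3$, we conclude that
$$\|H_k-B\|\le\big(O(c_2^2)+o(1)\big)M\Delta,$$
with an absolute implied constant. Moreover,
$$\|g_k-Bx_k\|\le|\mu R-G|+\|A\xi\|\le2\eta=o(\Delta^2).$$

Take $\gamma=0$ for (i). For (ii), take $\gamma=D/\ell=O(c_2^2)M\Delta^2$. Set $f_k=\frac12x_k^TBx_k-\gamma t^Tx_k$ for $k\ge1$. The quadratic term does not depend on $k$, so $f_k-f_{k+1}=D$ in case (ii). For small $c_2$, (5) holds for all $k\ge1$.

*Step 5: the first iteration.* For a small $\alpha>0$, let $w=-e_1\cos\alpha+z_1\sin\alpha$. Prescribe
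$$x_0=x_1-\Delta w,\qquad H_0=B,\qquad g_0=-(\Delta w^TBw+G)w,\qquad f_0=f_1+\tfrac12\Delta^2w^TBw+G\Delta .$$
Since $d_0=0$, the first subspace is $\operatorname{span}\{w\}$. Its solution is $\Delta w$, with multiplier $G/\Delta>\sigma$. Rule (a) therefore leads to $x_1$, with $\rho_0=1$. Because $\sin\alpha\ne0$, we get $\operatorname{span}\{g_1,d_1\}=\operatorname{span}\{e_1,z_1\}$, as Step 3 requires.

As $\alpha\to0$, we have $x_0\to x_1+\Delta e_1$. The gradient error in (5) at $x_0$ tends to that at $x_1$, and the value error tends to $|\mu R-G|\Delta=o(\Delta^3)$. So for small $\alpha$, (5) also holds at $k=0$, and all the points are at least $\Delta/4$ apart.

*Step 6: the function.* Apply Lemma 4, with $T=N\ell$ in case (ii). Since $f_0=o(1)$, the initial gap is $o(1)$ in case (i) and at most $ND+o(1)$ in case (ii). By (8), we may take $N=(2-o(1))LF/G^2$.

Finally, rule (b) cannot apply at level $J$. Otherwise Lemma 1(iii) would give $G=\|g_{k+1}\|\le(M+C)\Delta^2$. ∎

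**Remark 1.** The constant $2$ in (ii) is optimal. By Lemma 1(i), a run with $\rho_k=1$ and $\|g_k\|\ge G$ has at most $2LF/G^2$ iterations. Also, every trial step after iteration 0 is an unconstrained minimizer on its subspace. Thus (ii) holds for any adaptive radius that starts at $\Delta$ and does not shrink after a step with $\rho_k=1$.

**Remark 2.** The instance is easy for gradient descent. By (7), $\|H_ke_k-Le_k\|=O(\Delta)$. One step of size $1/L$ from any $x_k$ with $k\ge1$ therefore gives gradient norm $O(G\Delta+G^2)=o(\epsilon)$.

Let $\mathcal A(\epsilon,J)$ be the supremum of $\inf_k\|g_k\|$ over all runs with $d_0=0$, in all dimensions, under Assumption 1.

**Corollary 1 (Exact accuracy).** With constants depending only on $L,M,C$,
$$\mathcal A(\epsilon,J)\asymp\max\{\epsilon,\ \min\{\epsilon^{3/4},(J+1)^{-3/2}\}\}.$$

*Proof.* Theorem 1 gives the upper bound. If $c_2\Gamma_J>(M+C)\Delta^2$, Theorem 2(i) gives the lower bound.

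Otherwise $\Gamma_J=O(\epsilon)$. Take $f=-(\epsilon/M)h$ on $\mathbb R$, with $h$ as in Lemma 4 for $T=\Delta$, and start at $x_0=0$. Then $\lambda^0=\sigma/2$ and $r^0=0$, so the run stops with $|g_0|=|g_1|=\epsilon/M$. ∎

The accuracy proved in [1] under (1) is $(M+C)\Delta^2=K_0\epsilon$, where $K_0=4(M+C)/M^2$.

**Corollary 2 (The threshold).** Fix $K>K_0$ and consider the target $\|g_k\|<K\epsilon$ under Assumption 1. There are $c,c'>0$, depending on $L,M,C,K$, such that the following hold for small $\epsilon$.

(i) If $J\ge c'\epsilon^{-2/3}$, the target is reached in $O(\epsilon^{-3/2})$ iterations and $O(\epsilon^{-13/6})$ HVPs.

(ii) If $J\le c\epsilon^{-2/3}$, it may never be reached. Even a run with all ratios equal to one can take $\Omega(\epsilon^{-2})$ iterations and $\Omega((J+1)\epsilon^{-2})$ HVPs without reaching it. At the largest such $J$, this is $\Omega(\epsilon^{-8/3})$ HVPs.

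*Proof.* Part (ii) is Theorem 2 with $G=K\epsilon$. The iteration bound in (i) is Theorem 1. Its proof and Lemma 1(ii) give $\sum_kD_k\le3F+M\Delta^3/6$ up to the target, where the last term accounts for a final use of rule (b). Summing Lemma 3 gives $O(\epsilon^{-3/2}\epsilon^{-2/3}+\epsilon^{-2})$ corrector steps. ∎

### 4.3 Other Stopping Rules

In Theorem 2 the residuals at levels $j<J$ are tiny, so the test of Proposition 1 would detect them. We now keep every residual large. Put
$$\Gamma_J'=\min\Big\{\sqrt{\frac{LM\Delta^3}{J+1}},\ \frac{L\Delta}{(J+1)^{3/2}}\Big\}.$$

**Theorem 3.** There is an absolute constant $c_3>0$ with the following property. Let $0\le J<\infty$ and $(M+C)\Delta^2<G\le c_3\Gamma_J'$.

(i) There are a $C^\infty$ function on $\mathbb R^{J+4}$ satisfying Assumption 1 and an initial momentum with $\|d_0\|=\Delta/2$ for which the algorithm never stops. Every iteration takes $J$ corrector steps. All residuals, and the gradients at all iterates and trial points, have norm at least $G$.

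(ii) On another such instance, the same holds with $\rho_k=1$ for at least $LF/(17(J+1)G^2)$ iterations.

*Proof.* The corrector will sweep back and forth along a path. Set $m=J+1$, $a=L/8$, $W=\Delta/2$, $\bar G=2G$ and $D=m\bar G^2/(2a)$. In this proof the constants in $O(\cdot)$ are absolute. The hypothesis gives
$$D=O(c_3^2)M\Delta^3,\qquad \bar Gm^{3/2}/a=O(c_3)\Delta .$$

*Step 1: one iteration.* Work in a model space with orthonormal basis $z,v_0,\dots,v_m$. Write its vectors as $p=\zeta z+y$, with $y=\sum_iy_iv_i$. Define
$$y^j=-\frac{\bar G}a\sum_i(j+1-i)_+v_i,\qquad \zeta_*=\sqrt{W^2-\|y^J\|^2},\qquad a'=\frac{a\zeta_*}{mW}.$$
For small $c_3$, $\zeta_*\in[W/2,W]$. Take gradient $\bar Gv_0$, momentum $Wz$, and Hessian $H$ given by
$$p^THp=a\sum_{i=0}^{m-1}(y_i-y_{i+1})^2+a'\Big(y_0-y_m+\frac{\bar G\zeta}{a'W}\Big)^2 .$$
This form is positive definite on $y_m=0$, and minimizing over $\zeta$ removes its last term. By induction on $0\le j\le J$,
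$$\mathcal L^j=\operatorname{span}\{z,v_0,\dots,v_j\},\qquad p^j=y^j+\frac{j+1}m\zeta_*z,\qquad \lambda^j=0,\qquad r^j=\bar Gv_{j+1}.$$
Here $\|p^j\|\le\|p^J\|=W$, so rule (b) never applies. The predicted decrease is $D$.

*Step 2: a symmetry.* Define a symmetric matrix $A$, a vector $q$ and a number $\kappa$ by
$$y^TAy=a\sum_{i=0}^{m-1}(y_i-y_{i+1})^2+a'(y_0-y_m)^2,\qquad q=\sum_i\Big(\frac m2-i\Big)v_i,\qquad \kappa=\frac{\bar G}{a(W+\zeta_*)} .$$
Then $\kappa Aq=(\bar G/W)(v_0-v_m)$ and $\kappa\|q\|=O(c_3)$. Define $B$ by $p^TBp=(y+\kappa\zeta q)^TA(y+\kappa\zeta q)$. For small $c_3$ we have $0\preceq B\preceq5aI$. Expanding the forms gives
$$H=B+\tau zz^T\ \text{ with }|\tau|=O(D/\Delta^2),\qquad WBz=\bar G(v_0-v_m)+\bar G\kappa m\,z. \tag{9}$$

The kernel of $B$ has the orthonormal basis
$$u_*=\frac{\sum_iv_i}{\sqrt{m+1}},\qquad t_*=\frac{z-\kappa q}{\|z-\kappa q\|}.$$
Let $Y$ be its orthogonal complement, which has dimension $m$. Let $Y_+\subset Y$ consist of the vectors with $\zeta=0$, $y_i=y_{m-i}$ and $\sum_iy_i=0$, and let $Y_-$ be its orthogonal complement in $Y$. Reversing the path commutes with $A$ and negates $q$, so $B$ preserves $Y_+$ and $Y_-$. The map $U$ equal to $\pm I$ on $Y_\pm$ therefore commutes with $B|_Y$.

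Both $Wz$ and $p^J$ lie in the span of $u_*$, $t_*$ and $q'=q+\kappa\|q\|^2z\in Y_-$. They have equal length, and
$$(p^J)^Tq'=(\kappa\zeta_*-\bar G/a)\|q\|^2=-(Wz)^Tq',\qquad (p^J)^Tt_*>0 .$$
Hence, for some $\xi\in Y_-$,
$$Wz=\ell t_*+\xi,\qquad p^J=\ell(t_*\cos\psi-u_*\sin\psi)-\xi, \tag{10}$$
where
$$\ell=\frac{W}{\sqrt{1+\kappa^2\|q\|^2}}\ge0.9W,\qquad \ell\sin\psi=\frac{\bar Gm\sqrt{m+1}}{2a},\qquad 0<\psi=O(c_3).$$

*Step 3: the helix.* The ambient space is $Y\oplus\mathbb Rt\oplus E$, with $t$ a unit vector and $\dim E=2$. Let $e_k\in E$ be uniformly rotating unit vectors with $\|e_{k+1}-e_k\|=2\sqrt2\sin(\psi/2)$. Set
$$R=\frac{\ell}{4\sin(\psi/2)},\qquad s_k=\frac{k\ell}{\sqrt2}\,t+Re_k,\qquad t_k=\frac{s_k-s_{k-1}}\ell .$$
The $t_k$ are unit vectors, and $t_k-t_{k+1}=2\sin(\psi/2)e_k$. Thus $t_{k+1}=t_k\cos\psi-u_k\sin\psi$ for a unit vector $u_k\perp t_k$ with $\|u_k-e_k\|\le\psi/2$.

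Let $\Phi_k$ be the isometric embedding of the model space that equals $U^k$ on $Y$ and sends $(t_*,u_*)$ to $(t_k,u_k)$. Let $w\in Y_+$ solve
$$Bw=\bar G\Big(\frac{v_0+v_m}2-\frac{u_*}{\sqrt{m+1}}\Big).$$
Prescribe
$$x_k=s_k+w+\tfrac12(-1)^k\xi,\qquad g_k=\bar G\Phi_kv_0,\qquad H_k=\Phi_kH\Phi_k^T,$$
and take $d_0=x_0-x_{-1}$. By (10), $x_k-x_{k-1}=\Phi_k(Wz)$ and $x_{k+1}-x_k=\Phi_kp^J$. Every iteration is therefore a copy of Step 1.

*Step 4: the function.* Let $\bar B=B|_Y\oplus0\oplus\mu I_E$, where $\mu=\bar G/(R\sqrt{m+1})=O(D/\Delta^2)$. By (9), $\|H_k-\bar B\|=O(D/\Delta^2)$ and
$$\|\bar Bx_k-g_k\|=\Big\|\frac{\bar G\kappa m}2\Phi_kz+\frac{\bar G(e_k-u_k)}{\sqrt{m+1}}\Big\|=O(D/\Delta).$$

The quantity $x_k^T\bar Bx_k=w^TBw+\frac14\xi^TB\xi+\mu R^2$ does not depend on $k$. It is also $o(1)$. Indeed, $\xi^TB\xi=O(D)$ by (9), and $\mu R^2=O(L\Delta^2)$. For the first term,
$$w^TBw\le\bar G\sum_i|w_i-w_{i+1}|\le\bar G\,(m\,w^TBw/a)^{1/2},$$
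so $w^TBw\le2D$.

The points $x_k$ are at least $\ell/\sqrt2\ge\Delta/4$ apart. For small $c_3$, Lemma 4 applies to $\bar B$ with $f_k=\frac12x_k^T\bar Bx_k-\gamma t^Tx_k$. Take $\gamma=0$ for (i). For (ii), take $\gamma=\sqrt2D/\ell$ and $T=N\ell/\sqrt2$. Then $\rho_k=1$ for $N=(F-o(1))/D$ iterations, and $D=16(J+1)G^2/L$.

Finally, each trial point satisfies
$$\|\nabla f(x_k+p^j)\|\ge\|r^j\|-MW^2/2\ge G.\qquad∎$$

**Corollary 3.** Allow any initial momentum. Replace rule (b) by any stopping rule that returns an iterate or a trial point.

(i) Guaranteeing accuracy $O(\epsilon)$ under Assumption 1 requires $J=\Omega(\epsilon^{-1/3})$.

(ii) For $J=O(\epsilon^{-1/4})$, the best accuracy that such a rule can guarantee is $\Theta(\epsilon^{3/4}(J+1)^{-1/2})$.

*Proof.* Until the rule stops it, the run is that of Theorem 3(i), so no eligible point has gradient norm below $G$. For (i), take $G$ to be a large multiple of $\epsilon$. For (ii), note that $\Gamma_J'\asymp\epsilon^{3/4}(J+1)^{-1/2}\gg\epsilon$ in this range. Take $G=c_3\Gamma'_J$ for the lower bound, and use Proposition 1 for the upper bound. ∎

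The runs in Theorem 3(ii) use $\Omega(LF/G^2)$ HVPs for every admissible $J$, which is the order of the gradient descent bound. By (4) and Lemma 1(ii), their length is optimal up to a constant among runs with $\rho_k=1$ under the absolute test, when $G\ge2M\Delta^2$.

## 5 Conclusion

Condition (1) cannot be dropped from the analysis of fixed-radius DRSOM. Two directions guarantee accuracy of order $\epsilon^{3/4}$ and no better, already in $\mathbb R^3$. With the test of [1], recovering accuracy $O(\epsilon)$ takes a corrector cap of exact order $\epsilon^{-2/3}$.

Some questions remain open. For the best stopping rule, we place the threshold between orders $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$ without determining it. Theorem 3, unlike Theorem 2, uses a nonzero initial momentum. Our lower bounds also do not cover the radius-free variant used in the experiments of [1].

## References

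[1] C. Zhang, D. Ge, C. He, B. Jiang, Y. Jiang and Y. Ye. DRSOM: A dimension reduced second-order method. arXiv:2208.00208.

[2] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[4] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[5] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[6] C. W. Royer, M. O'Neill and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. arXiv:1803.02924.

[7] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. arXiv:1806.09222.

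[8] F. E. Curtis and Q. Wang. Worst-case complexity of TRACE with inexact subproblem solutions for nonconvex smooth optimization. arXiv:2204.11322.

[9] T. Chen. The Lanczos algorithm for matrix functions: a handbook for scientists. arXiv:2410.11090.

[10] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[11] C. Cartis, N. I. M. Gould and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.

[12] H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM J. Res. Develop.* 16, 1972.

[13] M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Math. Program.* 11, 1976.

[14] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.* 11, 1968.

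[15] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
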